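# Dirichlet Posterior Distributions and Exact Control of Level Crossing Probabilities for Jumps Bounded Above

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random walk whose increment law is unknown, except that its support is bounded above by a known $M$. After observing $n$ increments, we choose the level at which the posterior mean of Lundberg's bound equals $\alpha$, under the limiting Dirichlet prior with unit mass at $M$. If there is no such level, we choose $\infty$. We prove that an independent future walk reaches this level with frequentist probability at most $\alpha$, for every $n$, every $\alpha$ and every such law. The supremum of this probability over the laws is exactly $\alpha$. The level is within $M$ of the one given by the predictive level crossing probability. The same upper bound holds for a compound Poisson process with jumps at most $M$ and known drift, observed over a fixed time interval. For a fixed increment law with finite positive adjustment coefficient, and for small $\delta$, the bound is attained up to a constant factor when $n$ is large and $\alpha\ge e^{-\delta n}$. At $\alpha=e^{-\delta n}$ no valid rule gives a smaller level to first order.

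*AMS subject classification.* Primary 62G15, 62C10; secondary 60F10, 60G50.

*Keywords and phrases.* Level crossing probabilities, Dirichlet process, predictive calibration, adjustment coefficient, large deviations.

## 1 Introduction

The capital of an insurer and the buffer of a queue are levels which a stochastic process should rarely reach. In practice they are fixed after watching the process for a finite time. This paper shows that, when the jumps have a known upper bound, a Bayesian choice of the level is valid in the frequentist sense at every sample size.

Let $M>0$ be known and let $\mathcal M$ be the set of all probability measures on $(-\infty,M]$. For $F\in\mathcal M$, let $(Z_k)$ be a random walk from zero with increment law $F$. Its level crossing probability and its adjustment coefficient are
$$p(Q,F)=P(Z_k\ge Q\text{ for some }k\ge0),\qquad w(F)=\sup\Big\{\gamma\ge0:\int e^{\gamma x}F(dx)\le1\Big\}.$$
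Given an i.i.d. sample $[\mathrm{data}]_n=(X_1,\dots,X_n)$ from $F$, the *predictive level crossing probability* and its Lundberg counterpart are
$$\bar p(Q)=\int p(Q,G)\,\pi(dG|[\mathrm{data}]_n),\qquad L(Q)=\int e^{-w(G)Q}\,\pi(dG|[\mathrm{data}]_n),\tag{1.1}$$
where $\pi(\cdot|[\mathrm{data}]_n)$ is a posterior distribution on $\mathcal M$.

Macci and Petrella (2006), following Ganesh et al. (1998) and Ganesh and O'Connell (2000), computed the exponential decay rates of such integrals for Brownian motion and for compound Poisson processes. They observed that the predictive estimate is asymptotically more cautious than the plug-in estimate. This leaves open whether it is cautious enough. If the level is chosen to make the predictive probability equal to $\alpha$, how often is it really crossed?

We take as posterior the Dirichlet process with parameter $\delta_M+\sum_i\delta_{X_i}$, and we set
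$$Q_\alpha=\inf\{Q>0:L(Q)\le\alpha\}.\tag{1.2}$$
The value $Q_\alpha=\infty$ means that the risk is declined. It occurs exactly when the posterior probability of a nonnegative drift is at least $\alpha$. Our main result, Theorem 3.1, is
$$\sup_{F\in\mathcal M}\ \mathbb E_F\,p(Q_\alpha,F)=\alpha\qquad\text{for all }n\ge1\text{ and }0<\alpha<1.\tag{1.3}$$
Here $\mathbb E_F\,p(Q_\alpha,F)$ is the crossing probability taken jointly over the sample and an independent future walk. Nothing is assumed about the sign of the drift or about the left tail of $F$.

The level defined by $\bar p$ in place of $L$ lies in $[Q_\alpha-M,Q_\alpha]$, so it becomes valid once $M$ is added to it. The upper bound in (1.3) extends to compound Poisson processes with jumps at most $M$ and known drift, observed over a fixed interval. For these we show that the uncorrected predictive level can fail.

For a fixed $F$ with $0<w(F)<\infty$ we also show that little is wasted. For large $n$ the crossing probability is within a constant factor of $\alpha$, uniformly over $\alpha\ge e^{-\delta n}$ with $\delta$ small. In the same range of $\delta$, the Macci–Petrella decay rate determines the smallest level of order $n$ that any valid rule can use.

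Exact frequentist calibration of Bayesian capital is known for a single future loss from a transformed location-scale family (Gerrard and Tsanakas, 2011). For ultimate ruin the closest work is Henkes, van Parys and Zwart (2026). They use the same joint criterion with $\alpha=e^{-\delta n}$, show that the plug-in rule fails, and identify a minimal level of order $n$. Their guarantees have the form $e^{-\delta n+o(n)}$. They allow unbounded jumps under known exponential moment bounds, which we do not.

The boundary case $w(F)=0$ of (1.3) is the i.i.d. form of a conjecture of Gaffke (2005) on testing a mean. It was recently proved by Vlassis and Thomas (2026); see also Ming et al. (2026). For $w(F)>0$, a direct application of their theorem gives only the bound $\alpha(1+\log(1/\alpha))$ (see Remark 3.1).

We borrow two ideas from Vlassis and Thomas: the reduction to two-point laws, and the comparison of a product law with measures on chains built by random insertion. We use a chain measure that does not involve the prior atom, and for it the comparison is an identity. The passage from a mean to a crossing probability then rests on a monotonicity property of the posterior law of the adjustment coefficient (Lemma 3.2) and on a telescoping argument along the chain.

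The paper is organized as follows. Section 2 collects preliminaries and describes the prior. Section 3 proves (1.3). Section 4 treats the compound Poisson process and Brownian motion with known variance. Section 5 compares $Q_\alpha$ with the best frequentist levels. The appendix states three standard results that we use.

## 2 Preliminaries

*2.1. Preliminaries on level crossing probabilities.* Throughout, $0<\alpha<1$. At $Q=\infty$ both $p(Q,F)$ and $e^{-wQ}$ are read as $0$, even when $w=0$. By convexity, for $\gamma>0$,
$$w(F)<\gamma\iff\int e^{\gamma x}F(dx)>1.\tag{2.1}$$
For $Q>0$ we have Lundberg's inequalities (Asmussen, 1987):
$$e^{-w(F)(Q+M)}\le p(Q,F)\le e^{-w(F)Q}.\tag{2.2}$$
When $0<w(F)<\infty$ they follow by exponential tilting, because $\int e^{w(F)x}F(dx)=1$ and the overshoot is at most $M$. All three terms equal $1$ when $w(F)=0$, and they all vanish when $w(F)=\infty$.

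In particular $L(Q+M)\le\bar p(Q)\le L(Q)$. Hence $\bar Q_\alpha=\inf\{Q>0:\bar p(Q)\le\alpha\}$ satisfies
$$\bar Q_\alpha\le Q_\alpha\le\bar Q_\alpha+M.\tag{2.3}$$

For a finite nonzero measure $\nu$ on $(-\infty,M]$, we write $w(\nu)$ for the adjustment coefficient of its normalization. The relative entropy of $F$ with respect to $G$ is $H(F|G)$.

*2.2. Weighted sums of exponential variables.* Let $E,E_0,E_1,\dots$ be independent standard exponential variables. For a nonempty finite list $y=(y_i)$ of nonzero numbers, put
$$S(y)=\sum_iy_iE_i,\qquad K(y)=P(S(y)>0).$$
The density $h_y$ of $S(y)$ is log-concave. If $y$ has at least two entries, then $h_y$ is continuous and we put $k(y)=h_y(0)$. We call $y$ *mixed* if it has entries of both signs. In that case $h_y>0$ everywhere. The list $y$ with $u$ appended is written $(y,u)$.

**Lemma 2.1.** *Let $u,v\ne0$. Then*
$$K(y,u)-K(y)=u\,k(y,u),\qquad K(y,u)-K(y,v)=(u-v)\,k(y,u,v).\tag{2.4}$$
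*If $y$ is mixed, then $t\mapsto u\,h_{y,u}(t)/h_y(t)$ is nondecreasing.*

PROOF. Both sides of the first identity equal $\operatorname{sign}(u)\,\mathbb E[e^{S(y)/u};S(y)/u<0]$. Applying it to $K(y,u,v)-K(y,v)$ and to $K(y,u,v)-K(y,u)$, and subtracting, gives the second.

For the last claim, $h_{y,u}(t)/h_y(t)=\mathbb E[h_y(t-uE)/h_y(t)]$. By log-concavity this is nondecreasing in $t$ for $u>0$ and nonincreasing for $u<0$. □

For a list $z$ and $\gamma>0$, we write $K_\gamma(z)$ and $k_\gamma(z)$ for $K$ and $k$ evaluated at $(e^{\gamma z_i}-1)_i$. Zero entries are discarded.

*2.3. The choice of prior distribution.* Let $D_\mu$ be the Dirichlet process with parameter $\mu$ (Ferguson, 1973). Start from the prior $D_{\delta_M+\varepsilon\mu}$, with $\mu\in\mathcal M$, and let $\varepsilon\downarrow0$. Given $x=(x_1,\dots,x_n)$, the limiting posterior is $D_{\delta_M+\sum\delta_{x_i}}$. This is the law of
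$$F^*=\frac{\sum_{i=0}^nE_i\delta_{x_i}}{\sum_{i=0}^nE_i},\qquad x_0=M.$$
It is the Bayesian bootstrap of Rubin (1981) with one extra observation at $M$, the construction that also underlies Gaffke's test.

By (2.1), $P(w(F^*)<\gamma)=K_\gamma(x,M)$. This is nondecreasing in $\gamma$, and
$$L(Q)=\int_0^\infty Qe^{-\gamma Q}K_\gamma(x,M)\,d\gamma\qquad(Q>0).\tag{2.5}$$
Thus $Q_\alpha(x)$ is nondecreasing in each $x_i$ and is unaffected by observations equal to zero. It is infinite if no $x_i$ is negative.

Since $w(F^*)<\infty$ almost surely, $L$ is continuous, $L(0+)=1$ and $Q_\alpha>0$. The level $Q_\alpha$ is finite if and only if $P(w(F^*)=0)<\alpha$. In that case $L$ is strictly decreasing and $L(Q_\alpha)=\alpha$.

## 3 Bayesian Analysis for Random Walks

We prove two lemmas and then derive the bound on the crossing probability.

*3.1. Two-point observations and random chains.* Let $\xi_1,\dots,\xi_n$ be independent with mean zero, where $\xi_i\in\{-a_i,b_i\}$ and $a_i,b_i>0$. A *chain* is a sequence $\eta_0,\dots,\eta_n$ in $\prod_i\{-a_i,b_i\}$ that starts with all coordinates negative and raises one coordinate at each step.

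For $1\le j\le n$, let $\zeta_j$ be the list made of the $n-1$ coordinates shared by $\eta_{j-1}$ and $\eta_j$, together with *both* values of the raised coordinate. Up to order, $\zeta_j$ is $\eta_{j-1}$ with a positive entry appended. It is also $\eta_j$ with a negative entry appended. Put
$$\kappa_0=0,\qquad\kappa_j=K(\zeta_j)\quad(1\le j\le n),\qquad\kappa_{n+1}=1.$$
Then $\kappa_j\le K(\eta_j)\le\kappa_{j+1}$. The *chain measure* is the probability measure with mass $\kappa_{j+1}-\kappa_j$ at $\eta_j$.

**Lemma 3.1.** *The law of $(\xi_1,\dots,\xi_n)$ is a convex combination of chain measures.*

PROOF. For $n=1$ we have $\kappa_1=b_1/(a_1+b_1)=P(\xi_1=-a_1)$.

For the induction step, fix a chain in dimension $n$ and take a new variable with values $-a$ and $b$. The value $b$ has probability $q=a/(a+b)$. It suffices to write the product of the chain measure and the law of the new variable as a mixture of chain measures.

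For $J\in\{0,\dots,n\}$ consider the chain
$$(\eta_0,-a),\dots,(\eta_J,-a),(\eta_J,b),\dots,(\eta_n,b).$$
Its successive lists are $(\zeta_j,-a)$ for $j\le J$, then $(\eta_J,-a,b)$, and then $(\zeta_j,b)$ for $j>J$. Set $C_0=0$ and $C_{n+1}=1$. For $1\le j\le n$ set
$$C_j=\frac{K(\zeta_j)-K(\zeta_j,-a)}{K(\zeta_j,b)-K(\zeta_j,-a)}=q\,\frac{k(\zeta_j,-a)}{k(\zeta_j,-a,b)},\tag{3.1}$$
where the equality comes from (2.4).

The first expression shows that $0\le C_j\le1$. The second gives $q/C_j=\mathbb E[h(-bE)/h(0)]$ with $h=h_{\zeta_j,-a}$. For $1\le j<n$, the lists $(\zeta_j,-a)$ and $(\zeta_{j+1},-a)$ arise from the mixed list $(\eta_j,-a)$ by appending a negative and a positive entry, respectively. Lemma 2.1 therefore gives $C_j\le C_{j+1}$. So we may choose $J$ at random with $P(J<j)=C_j$.

Consider the resulting mixture of chain measures. For $1\le j\le n$, the probability that the first $n$ coordinates form one of $\eta_0,\dots,\eta_{j-1}$ is
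$$C_jK(\zeta_j,b)+(1-C_j)K(\zeta_j,-a)=\kappa_j.$$
Hence the first $n$ coordinates have the required law.

The mass of the point $(\eta_j,b)$ is
$$C_{j+1}\big[K(\zeta_{j+1},b)-K(\eta_j,-a,b)\big]-C_j\big[K(\zeta_j,b)-K(\eta_j,-a,b)\big],$$
where we read $K(\zeta_0,b)=0$ and $K(\zeta_{n+1},b)=1$. This equals the required value $q(\kappa_{j+1}-\kappa_j)$ provided that
$$C_i\big[K(\zeta_i,b)-K(\eta_j,-a,b)\big]=q\big[\kappa_i-K(\eta_j,-a)\big]\qquad(i=j,\,j+1).\tag{3.2}$$
There are three cases.

- If $1\le i\le n$, write $\zeta_i=(\eta_j,u)$. By (2.4) and (3.1), both sides equal $q(u+a)k(\zeta_i,-a)$.
- If $i=0$, both sides vanish.
- If $i=n+1$, then $j=n$ and $\eta_n$ has only positive entries, so
$$1-K(\eta_n,-a,b)=\mathbb Ee^{-S(\eta_n,b)/a}=q\,\mathbb Ee^{-S(\eta_n)/a}=q\,[1-K(\eta_n,-a)].$$

This proves (3.2). □

*3.2. The posterior law of the adjustment coefficient.* The next lemma compares the density of $\log w$ with the change in its distribution function caused by one more observation at $M$.

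**Lemma 3.2.** *Let $z$ be a mixed list of nonzero numbers not exceeding $M$. Then*
$$\rho(\gamma)=\frac{\gamma\,\partial_\gamma K_\gamma(z)}{K_\gamma(z,M)-K_\gamma(z)}$$
*is positive and nondecreasing on $(0,\infty)$.*

PROOF. *Step 1: a formula for $\rho$.* Define
$$\beta(v)=\frac v{e^v-1},\qquad A(v)=\beta(-v)-1=v+\beta(v)-1,\qquad\chi=A'=1+\beta'.$$
The function $\beta$ is positive, decreasing and convex, with $\beta(0)=1$. Hence $A(v)>-1$, $A(v)$ has the sign of $v$, and $\chi$ is positive and increasing.

For $x\ne0$, let $s_x$ be the sign of $x$ and let $\lambda_x=\gamma/(e^{\gamma x}-1)$. Then
$$\partial_\gamma\lambda_x=\chi(\gamma x)-1,\qquad-\gamma\,\partial_\gamma\log|\lambda_x|=A(\gamma x).$$

Let $y_i=1/\lambda_{z_i}$ and $h=h_y$, so that $K_\gamma(z)=K(y)$. A size-biased exponential variable is a sum of two exponential variables, and therefore
$$m_i(t):=\mathbb E[y_iE_i\mid S(y)=t]=y_i\,h_{y,y_i}(t)/h(t).$$
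We have $\sum_im_i(t)=t$. By Lemma 2.1 each $m_i$ is nondecreasing, which is a case of a theorem of Efron (1965). So the functions $d_i(t)=|m_i(t)-m_i(0)|$ are nondecreasing in $|t|$ on each half-line, and $\sum_id_i(t)=|t|$.

Put
$$N_x=\frac{k(y,1/\lambda_x)}{|\lambda_x|\,h(0)}=\int_0^\infty e^{-|\lambda_x|u}\,\frac{h(-s_xu)}{h(0)}\,du.\tag{3.3}$$
Then $m_i(0)=s_{z_i}N_{z_i}$. By (2.4), $\partial K/\partial y_i=k(y,y_i)$ and $K_\gamma(z,M)-K_\gamma(z)=h(0)N_M$. Consequently
$$\rho(\gamma)=\frac1{N_M}\sum_is_{z_i}A(\gamma z_i)N_{z_i}>0,\qquad\sum_is_{z_i}N_{z_i}=0.\tag{3.4}$$

Multiplying $z$ and $M$ by $\gamma_0$ turns $\rho(\gamma)$ into $\rho(\gamma_0\gamma)$. It is therefore enough to prove $\rho'(1)\ge0$. From now on all quantities and derivatives are evaluated at $\gamma=1$. There $\lambda_x<-1$ for $x<0$, and
$$\chi(x)=(1+\lambda_x)(1-\beta(x)),\qquad1+A(x)=x(1+\lambda_x).\tag{3.5}$$

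*Step 2: the derivative.* Up to a factor free of $t$, $h(t)$ is the integral of $\exp(-\sum_i\lambda_{z_i}u_i)$ over the set $\{u:\sum_iu_i=t,\ s_{z_i}u_i>0\}$. This set does not depend on $\gamma$. All the integrals involved are Laplace transforms inside their domains of convergence, so they may be differentiated. We obtain
$$\partial_\gamma\log\frac{h(t)}{h(0)}=\sum_i(1-\chi(z_i))(m_i(t)-m_i(0)).$$
Let $\langle\cdot\rangle_x$ denote the average over $u>0$ with density proportional to the integrand in (3.3). Then
$$r_x:=-\partial_\gamma\log N_x=s_x\Big\langle\sum_i(\chi(x)-\chi(z_i))\,d_i(-s_xu)\Big\rangle_x.\tag{3.6}$$
In particular $R:=r_M/\chi(M)\ge0$.

Differentiating the second identity in (3.4) gives $\sum_is_{z_i}N_{z_i}r_{z_i}=0$. Hence, for any constant $\omega$,
$$N_M\,\rho'(1)=\sum_iN_{z_i}T(z_i),\qquad T(x)=s_x\big[x\chi(x)+A(x)(r_M-r_x)-\omega r_x\big].$$
We shall choose $\omega$ so that every $T(z_i)$ is nonnegative.

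*Step 3: the choice of $\omega$.* By log-concavity there is a real $\theta$ such that $h(t)e^{\theta t}$ is largest at $t=0$ and is monotone on each side of $0$. The integrand in (3.3) is then $\exp(-s_x(\lambda_x-\theta)u)$ times a nonincreasing function of $u$. Thus
$$s_x(\lambda_x-\theta)\langle u\rangle_x\le1.\tag{3.7}$$
This is trivial if the coefficient is not positive. Otherwise it follows by comparison with an exponential law.

Let $z_*=\min_iz_i<0$ and $\lambda_*=\lambda_{z_*}$. The remaining terms of $S(y)$ have a positive sum with positive probability. Conditioning on that sum gives $h(t)\ge Ce^{-\lambda_*t}$ for all $t<0$, with $C>0$. Since $h(t)\le h(0)e^{-\theta t}$, letting $t\to-\infty$ yields
$$\theta\ge\lambda_*.\tag{3.8}$$
Set $\vartheta=\max(\theta+1,0)$ and $\omega=1/(1+\vartheta R)\in(0,1]$.

*Step 4: positive entries.* Let $0<x\le M$. The function
$$g(u)=\sum_i\Big(1-\frac{\chi(z_i)}{\chi(M)}\Big)d_i(-u)$$
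is nondecreasing. Since $\chi(x)\le\chi(M)$ and $\lambda_x\ge\lambda_M$, (3.6) gives
$$r_x/\chi(x)\le\langle g\rangle_x\le\langle g\rangle_M=R.$$
So $r_x\le r_M$, and it remains to check that $\omega r_x\le x\chi(x)$.

We may assume $r_x>0$. By (3.6) we also have $r_x/\chi(x)\le\langle u\rangle_x$. Together with (3.7) this gives
$$(1+\lambda_x)\frac{r_x}{\chi(x)}=(\lambda_x-\theta)\frac{r_x}{\chi(x)}+(\theta+1)\frac{r_x}{\chi(x)}\le1+\vartheta R.$$
Therefore $\omega r_x\le\chi(x)/(1+\lambda_x)=(1-e^{-x})\chi(x)\le x\chi(x)$, and $T(x)\ge0$.

*Step 5: negative entries.* Let $z_*\le x<0$ and $a=|A(x)|\in(0,1)$. Then
$$T(x)=|x|\chi(x)+a\,r_M+(\omega-a)r_x.$$

Suppose first that $r_x\ge0$. By (3.6), $r_x\le\chi(M)\langle u\rangle_x$. By (3.7) and $\lambda_x<-1$, we have $\vartheta\langle u\rangle_x\le1$. Hence
$$(1-\omega)r_x\le\vartheta R\,r_x\le R\chi(M)=r_M.$$
Since $\omega-a\ge-a(1-\omega)$, we get $T(x)\ge0$.

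Suppose now that $r_x<0$. From (3.5), the inequality $\beta(z_*)\ge\beta(x)>1$ and (3.8),
$$\chi(x)-\chi(z_*)\le(\beta(x)-1)(\lambda_*-\lambda_x)\le(\beta(x)-1)(\theta-\lambda_x).$$
By (3.6) and (3.7) it follows that $-r_x\le(\chi(x)-\chi(z_*))\langle u\rangle_x\le\beta(x)-1$. Using $\omega\le1$ and (3.5),
$$(\omega-a)r_x\ge(1+A(x))r_x\ge-(1+A(x))(\beta(x)-1)=-|x|\chi(x).$$
Again $T(x)\ge0$. □

*3.3. The level crossing probability.* The basic inequality does not require identically distributed observations.

**Proposition 3.1.** *Let $v>0$. Let $X_1,\dots,X_n$ be independent, with $X_i\le M$ and $\mathbb Ee^{vX_i}\ge1$ for all $i$. Then*
$$\mathbb E\,e^{-vQ_\alpha(X_1,\dots,X_n)}\le\alpha.$$

PROOF. *Reduction to a chain.* Subtracting nonnegative constants from the $X_i$ can only lower $Q_\alpha$. So we may assume that each $\xi_i=e^{vX_i}-1$ has mean zero. By the two-point decomposition in the appendix, we may further assume that each $\xi_i$ is identically zero or takes exactly two values. Variables that are identically zero can be deleted. If none remain, then $Q_\alpha=\infty$. By Lemma 3.1, it now suffices to prove the inequality when $(\xi_i)$ follows a chain measure.

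Let $x^j$ and $z^j$ be the images of $\eta_j$ and $\zeta_j$ under the map $\xi\mapsto v^{-1}\log(1+\xi)$. Then $\kappa_j=K_v(z^j)$ for $1\le j\le n$. The levels $Q_j=Q_\alpha(x^j)$ are nondecreasing in $j$, and $Q_n=\infty$. If all of them are infinite there is nothing to prove. Otherwise let $m<n$ be the last index with $Q_m<\infty$. The expectation to be bounded is
$$\sum_{j=0}^m(\kappa_{j+1}-\kappa_j)e^{-vQ_j}=\sum_{j=1}^m\kappa_j\big(e^{-vQ_{j-1}}-e^{-vQ_j}\big)+\kappa_{m+1}e^{-vQ_m}.\tag{3.9}$$
For $j\le m$ put
$$I_j(\gamma)=\int_0^\gamma Q_je^{-tQ_j}K_t(x^j,M)\,dt.$$
By (2.5), $I_j(\infty)=\alpha$.

*One step of the chain.* Fix $1\le j\le m$ and write $z=z^j$. We claim that
$$Y(\gamma):=I_j(\gamma)-I_{j-1}(\gamma)-K_\gamma(z)\big(e^{-\gamma Q_{j-1}}-e^{-\gamma Q_j}\big)\ge0\qquad(\gamma>0).\tag{3.10}$$
Note that $Y(0+)=Y(\infty)=0$ and
$$\begin{aligned}Y'(\gamma)={}&Q_je^{-\gamma Q_j}\big[K_\gamma(x^j,M)-K_\gamma(z)\big]-Q_{j-1}e^{-\gamma Q_{j-1}}\big[K_\gamma(x^{j-1},M)-K_\gamma(z)\big]\\&-\big(e^{-\gamma Q_{j-1}}-e^{-\gamma Q_j}\big)\,\partial_\gamma K_\gamma(z).\end{aligned}$$

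Let $x^-<0<x^+$ be the two values of the coordinate raised at step $j$. Up to order, $z=(x^j,x^-)=(x^{j-1},x^+)$. By (2.4),
$$\begin{aligned}K_\gamma(x^j,M)-K_\gamma(z)&=(e^{\gamma M}-e^{\gamma x^-})\,k_\gamma(z,M),\\K_\gamma(x^{j-1},M)-K_\gamma(z)&=(e^{\gamma M}-e^{\gamma x^+})\,k_\gamma(z,M),\\K_\gamma(z,M)-K_\gamma(z)&=(e^{\gamma M}-1)\,k_\gamma(z,M).\end{aligned}$$
Put $d=Q_j-Q_{j-1}\ge0$ and
$$\varphi_x(\gamma)=\frac{1-e^{-\gamma(M-x)}}{1-e^{-\gamma(M-x^-)}}\qquad(x^-<x\le M).$$
Then
$$\frac{e^{\gamma Q_j}\,Y'(\gamma)}{K_\gamma(x^j,M)-K_\gamma(z)}=Q_j-Q_{j-1}e^{\gamma d}\varphi_{x^+}(\gamma)-\frac{e^{\gamma d}-1}{\gamma}\,\varphi_0(\gamma)\,\rho(\gamma),\tag{3.11}$$
and the denominator on the left is positive.

Each $\varphi_x$ is nonnegative and nondecreasing. Indeed $\varphi_M=0$, and for $x<M$,
$$\gamma\,\partial_\gamma\log\varphi_x=\beta(\gamma(M-x))-\beta(\gamma(M-x^-))\ge0.$$
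The function $(e^{\gamma d}-1)/\gamma$ is also nonnegative and nondecreasing. By Lemma 3.2, the right side of (3.11) is therefore nonincreasing. So $Y'$ can change sign only once, and only from positive to negative. Since $Y$ vanishes at both ends, (3.10) follows.

*Summation.* By (3.10) at $\gamma=v$, the sum on the right of (3.9) is at most $I_m(v)-I_0(v)\le I_m(v)$. Moreover $\kappa_{m+1}\le K_v(x^m,M)$, and $K_t(x^m,M)$ is nondecreasing in $t$. Hence
$$\kappa_{m+1}e^{-vQ_m}\le\int_v^\infty Q_me^{-tQ_m}K_t(x^m,M)\,dt=\alpha-I_m(v).$$
Adding the two bounds completes the proof. □

**Theorem 3.1.** *Let $n\ge1$ and $0<\alpha<1$. For every $F\in\mathcal M$,*
$$\mathbb E_F\,p(\bar Q_\alpha+M,F)\le\mathbb E_F\,p(Q_\alpha,F)\le\mathbb E_F\,e^{-w(F)Q_\alpha}\le\alpha.$$
*Moreover, $\sup_{F\in\mathcal M}\mathbb E_F\,p(Q_\alpha,F)=\alpha$.*

PROOF. The first two inequalities follow from (2.3) and (2.2). The third is trivial if $w(F)=\infty$. Otherwise, by (2.1), Proposition 3.1 applies with any $v>w(F)$, and we let $v\downarrow w(F)$.

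For the supremum, take $q\in(0,1)$ with $q^n<\alpha$. Let $F$ be the mean-zero law with mass $1-q$ at $M$ and mass $q$ at a negative point. With probability $q^n$ all observations are negative. In that case $F^*(\{M\})$ has the Beta$(1,n)$ law, so $P(w(F^*)=0)=q^n<\alpha$ and $Q_\alpha$ is finite. Under $F$ every finite level is crossed. Hence $\mathbb E_F\,p(Q_\alpha,F)\ge q^n$, and we let $q^n\uparrow\alpha$. □

The theorem covers the renewal risk model with claims $B_k\le M$, interclaim times $T_k$ and premium rate $c$, by taking $X_k=B_k-cT_k$. It likewise gives a prediction bound for the stationary waiting time of a stable GI/G/1 queue with service times at most $M$.

*Remark 3.1.* Let $0<w=w(F)<\infty$. From (2.5), $e^{-wQ_\alpha}\le\min\{1,\alpha/K_w(X_1,\dots,X_n,M)\}$. The theorem of Vlassis and Thomas says that $K_w(X_1,\dots,X_n,M)$ is stochastically at least as large as a uniform variable on $(0,1)$. Integrating gives the bound $\alpha(1+\log(1/\alpha))$ mentioned in the introduction. Inequality (3.10) is what removes the logarithm.

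*Remark 3.2.* The prior mass at $M$ cannot be lowered to any $a\in(0,1)$, whatever $n$ and $\alpha$ are. In the two-point example above, the posterior probability of $w=0$ would become $P(\mathrm{Beta}(a,n)\ge1-q)<q^n$. For $q^n$ slightly above $\alpha$ the level would still be finite, and the crossing probability would exceed $\alpha$.

## 4 Bayesian Analysis for Compound Poisson Process and Brownian Motion

*4.1. The compound Poisson process.* Let $Z_t=\sum_{k=1}^{N_t}B_k-ct$, where $c>0$ is known. The intensity $\lambda>0$ and the jump law $\ell$ on $(0,M]$ are unknown. Write $p(Q,\lambda,\ell)$ for the crossing probability and
$$w(\lambda,\ell)=\sup\Big\{\gamma\ge0:\lambda\int(e^{\gamma x}-1)\,\ell(dx)\le c\gamma\Big\}.$$
The inequalities (2.2) hold in this model too (Macci and Petrella, 2006, formula (4.3)).

We observe the jumps $B_1,\dots,B_N$ in a fixed interval $[0,\tau]$. Take the flat prior for $\lambda$ and, independently, the prior of subsection 2.3 for $\ell$. Under the posterior, $\lambda$ is Gamma with shape $N+1$ and rate $\tau$, and $\ell$ has law $D_{\delta_M+\sum\delta_{B_k}}$. Equivalently, $\lambda\ell$ is distributed as $\tau^{-1}\sum_{k=0}^NE_k\delta_{B_k}$, with $B_0=M$. Define $\bar p$, $L$, $\bar Q_\alpha$ and $Q_\alpha$ from this posterior as before.

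**Proposition 4.1.** *For all $\tau>0$, $\lambda>0$, $0<\alpha<1$ and all laws $\ell$ on $(0,M]$,*
$$\mathbb E\,p(\bar Q_\alpha+M,\lambda,\ell)\le\mathbb E\,p(Q_\alpha,\lambda,\ell)\le\mathbb E\,e^{-w(\lambda,\ell)Q_\alpha}\le\alpha.$$

PROOF. Only the last inequality needs proof. Fix $v>w(\lambda,\ell)$. For $n>\lambda\tau$, let $X_1,\dots,X_n$ be i.i.d. with law
$$\frac{\lambda\tau}n\,\ell+\Big(1-\frac{\lambda\tau}n\Big)\delta_{-c\tau/n}.$$
Then $\mathbb Ee^{vX_i}-1\ge(\tau/n)\big(\lambda\int(e^{vx}-1)\ell(dx)-cv\big)>0$, so Proposition 3.1 applies.

Hold the positive observations $B_1,\dots,B_N$ fixed, and let $Q^{(n)}$ be the corresponding random walk level. As $n\to\infty$, the law of large numbers gives
$$K_\gamma(X_1,\dots,X_n,M)\to P\Big(\sum_{k=0}^NE_k(e^{\gamma B_k}-1)>c\tau\gamma\Big).$$
The limit is the posterior probability that $w<\gamma$ in the compound Poisson model. By (2.5), the functions $L$ converge pointwise. The limiting $L$ is below $\alpha$ at every $Q>Q_\alpha$, so $\limsup_nQ^{(n)}\le Q_\alpha$.

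The binomial probabilities of $N$ converge to the Poisson ones. Given $N$, the $B_k$ are i.i.d. with law $\ell$ in both models. Fatou's lemma now gives $\mathbb Ee^{-vQ_\alpha}\le\alpha$. Finally let $v\downarrow w(\lambda,\ell)$. □

If a fixed number of jumps is observed instead of a fixed interval, Theorem 3.1 applies to the increments $B_k-cT_k$. We make no claim about the Gamma–Dirichlet posterior under that design.

*4.2. The uncorrected predictive level.* The term $M$ in Proposition 4.1 cannot simply be omitted.

**Proposition 4.2.** *Let $c=M=1$. There exist $\lambda,\ell,\tau$ and $\alpha$ such that $\mathbb E\,p(\bar Q_\alpha,\lambda,\ell)>\alpha$.*

PROOF. Take $\lambda\ell=a\delta_1+b\delta_{3/5}$ and put $r=\max(\sqrt a,b)$. We first show that, uniformly in $a,b$ and $0\le s\le1/10$,
$$p(2-s,\lambda,\ell)=\tfrac12a^2s^2+\tfrac12ab^2(s+\tfrac15)^3+\tfrac1{24}b^4(s+\tfrac25)^4+O(r^5).\tag{4.1}$$
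Only small $r$ matters. Give weight $2$ to a jump of size $1$ and weight $1$ to a jump of size $3/5$. The probability that the first $k$ jumps have prescribed sizes and occur by time $u$ is the product of their rates times $\int_0^ut^{k-1}e^{-(a+b)t}dt/(k-1)!$.

Initial sequences of weight at most $3$ cannot reach the level. Those of weight $4$ are mutually exclusive and give the three displayed terms. A crossing at the $k$th jump must occur by time $k$, so sequences of weight $m\ge5$ contribute at most $(2er)^m$. This proves (4.1).

Let $\mu$ be a positive integer and set $a=\mu/\tau$ and $b=\sqrt{\varepsilon/\tau}$. Measure probabilities in units of $\varepsilon/(250\tau^2)$, and let $\alpha$ be $2\mu$ units. The number $N_1$ of observed unit jumps is Poisson with mean $\mu$. For $N_1\le2\mu-2$, define $s>0$ by
$$s^2=\frac{\varepsilon\,(2\mu-N_1-3/2)}{125\,(N_1+1)(N_1+2)}.$$

Let $\tau\to\infty$ and then $\varepsilon\to0$. Under the posterior, $\tau a$ is Gamma with shape $N_1+1$ and is independent of $b$. The $j$th posterior moment of $\sqrt\tau\,b$ tends to $\varepsilon^{j/2}$ in probability. By (4.1), $\bar p(2-s)$ tends in probability to
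$$(2\mu-N_1-\tfrac32)+(N_1+1)=2\mu-\tfrac12$$
units. So, given $N_1\le2\mu-2$, we have $\bar Q_\alpha\le2-s$ with probability tending to one.

Using (4.1) again, the lower limit of the true crossing probability, in these units, is at least
$$\mathbb E\Big[\frac{\mu^2(2\mu-N_1-3/2)}{(N_1+1)(N_1+2)}+\mu\ ;\ N_1\le2\mu-2\Big].\tag{4.2}$$
We have
$$\mathbb E\frac{\mu^2}{(N_1+1)(N_1+2)}=1-(1+\mu)e^{-\mu},\qquad\mathbb E\frac{\mu^2}{N_1+2}=\mu-1+e^{-\mu},$$
and $P(N_1>2\mu-2)$ is exponentially small in $\mu$. Hence (4.2) equals $2\mu+\frac12+o(1)$ as $\mu\to\infty$. Choose $\mu$ large, then $\varepsilon$ small, and then $\tau$ large. □

*4.3. Brownian motion with known variance.* Let $(Z_t)$ be a Brownian motion with unknown drift $m$ and known variance $\sigma^2$, observed on $[0,\tau]$. Take the flat prior for $m$. The crossing probability is exactly $e^{-w(m)Q}$, where $w(m)=\max(0,-2m/\sigma^2)$. Thus $\bar Q_\alpha=Q_\alpha$, and a short direct argument is available.

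**Proposition 4.3.** *For every $m$, $\tau$ and $\alpha$, we have $\mathbb E\,e^{-w(m)\bar Q_\alpha}\le\alpha$.*

PROOF. Put $s=\sigma/\sqrt\tau$ and write $Z_\tau/\tau=m+s\xi$. A posterior draw is $m^*=m+s(\xi-\xi')$, where $\xi$ and $\xi'$ are independent standard normal variables.

If $m\ge0$, a finite level requires $P(m^*\ge0\mid\xi)<\alpha$. This has probability at most $\alpha$.

If $m<0$, the future maximum is $E_0/w(m)$. Since $\max(u,0)\le e^{u-1}$, we have $w(m^*)\le w(m)e^{s(\xi-\xi')/m}$. Therefore
$$L(E_0/w(m))\ge P\big(E_1e^{s\xi'/m}>E_0e^{s\xi/m}\mid E_0,\xi\big).$$
The right side is uniform on $(0,1)$, and a crossing forces the left side to be at most $\alpha$. □

## 5 Bayesian Versus Frequentist: Sharpness of the Level

We return to random walks. In this section $F\in\mathcal M$ is fixed and $0<w:=w(F)<\infty$. The supremum in Theorem 3.1 was approached by laws with zero drift. We now show that the last inequality of that theorem is nearly an equality at $F$ itself, even for exponentially small $\alpha$.

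**Theorem 5.1.** *Let $F\in\mathcal M$ with $0<w(F)<\infty$, and let $\varepsilon>0$. There exist $\delta>0$ and $n_0$, depending on $F$, $M$ and $\varepsilon$, such that for all $n\ge n_0$ and $e^{-\delta n}\le\alpha<1$,*
$$(1-\varepsilon)\alpha\le\mathbb E_F\,e^{-wQ_\alpha}\le\alpha,\qquad(1-\varepsilon)e^{-wM}\alpha\le\mathbb E_F\,p(Q_\alpha,F)\le\alpha.$$

PROOF. By (2.2) and Theorem 3.1, it suffices to prove that $\liminf\alpha^{-1}\mathbb E_Fe^{-wQ_\alpha}\ge1$ along any sequence of pairs $(n,\alpha)$ with $n\to\infty$ and $\log(1/\alpha)=o(n)$.

*A bound for the adjustment coefficient.* The functions $g_0=1$, $g_1(x)=e^{wx}-1$ and $g_2(x)=xe^{wx}$ are bounded on $(-\infty,M]$. We have $\int g_1dF=0$ and $b:=\int g_2dF>0$. For a finite nonzero measure $\nu$ on $(-\infty,M]$, let $\Delta=\max_j|\int g_jd\nu-\int g_jdF|$. There is a constant $C$, not depending on $\nu$, such that
$$w-w(\nu)\le b^{-1}\int g_1d\nu+C\min(\Delta^2,\Delta).\tag{5.1}$$
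Indeed, for $|d|\le w/2$ and $\Delta\le1$, Taylor's formula gives
$$\int(e^{(w-d)x}-1)\,d\nu\le\int g_1d\nu-db+|d|\Delta+C_1d^2.$$
At $d=b^{-1}\int g_1d\nu+C\Delta^2$ the right side is nonpositive, provided $C$ is large and $\Delta$ is below a small constant. This proves (5.1) for small $\Delta$. For the remaining $\Delta$, use $w(\nu)\ge0$ and enlarge $C$.

*Tilting the sample.* For small $t>0$ let $dF_t=(1-tg_1)\,dF$. Choose $t=t_n\to0$ so that
$$H(F_t|F)+twb=n^{-1}\log(1/\alpha).$$
Let $\Lambda=\prod_{i=1}^n(1-tg_1(X_i))$. For a fixed $\eta>0$, put
$$Q^\circ=w^{-1}\big(\log(1/\alpha)-\log\Lambda+\eta\big).$$
Stochastic orders below refer to sampling from $F_t$. By Chebyshev's inequality, $\log\Lambda=nH(F_t|F)+O_P(t\sqrt n)$. Hence
$$Q^\circ=ntb+\eta/w+O_P(t\sqrt n).\tag{5.2}$$
In particular $Q^\circ>0$ with probability tending to one, and we work on that event.

*Tilting the posterior.* Let $\nu=n^{-1}\sum_{i=0}^nE_i\delta_{X_i}$, with $X_0=M$, and let $S=n\int g_1d\nu$. Write $\widetilde{\mathbb E}$ for the expectation given the data when the $E_i$ are independent exponential variables with means $1/(1-tg_1(X_i))$. Tilting by $e^{tS}$ gives
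$$L(Q^\circ)=\frac{\alpha e^{-\eta}}{1-tg_1(M)}\ \widetilde{\mathbb E}\exp\{Q^\circ(w-w(\nu))-tS\}.\tag{5.3}$$
Put $W=n\min(\Delta^2,\Delta)$, so that $|S|\le n\Delta\le\sqrt n(1+W)$. By (5.1), the exponent in (5.3) is at most $\epsilon_n(1+W)$, where
$$\epsilon_n=\sqrt n\,\Big|\frac{Q^\circ}{nb}-t\Big|+\frac{CQ^\circ}n.$$
By (5.2), $\epsilon_n=o_P(1)$.

Since $\int g_j(1-tg_1)^{-1}dF_t=\int g_jdF$, we have $\widetilde{\mathbb E}\int g_jd\nu=\int g_jdF+O_P(n^{-1/2})$. Bernstein's inequality then gives $\widetilde{\mathbb E}e^{c_1(1+W)}=O_P(1)$ for some constant $c_1>0$. When $\epsilon_n\le c_1$, Jensen's inequality bounds the expectation in (5.3) by
$$\big(\widetilde{\mathbb E}e^{c_1(1+W)}\big)^{\epsilon_n/c_1}=1+o_P(1).$$
So $Q_\alpha\le Q^\circ$ with $F_t^n$-probability tending to one. Finally,
$$\mathbb E_Fe^{-wQ_\alpha}\ge\alpha e^{-\eta}\,\mathbb E_F[\Lambda;\,Q_\alpha\le Q^\circ]=\alpha e^{-\eta}F_t^n(Q_\alpha\le Q^\circ),$$
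and $\eta$ is arbitrary. □

We next compare $Q_\alpha$ with all other rules. In the present setting, the decay rate in formula (5.1) of Macci and Petrella (2006) becomes
$$\overline w(q)=\inf_{G\in\mathcal M}\{q\,w(G)+H(F|G)\}\qquad(q>0).$$
This function is concave and nondecreasing, and $\overline w(q)\le qw$. It is positive, by our inequality (5.1) and Pinsker's inequality. So for $0<\delta<\sup_q\overline w(q)$ there is a unique $q_\delta$ with $\overline w(q_\delta)=\delta$.

The value $q_\delta$ is the minimal profile of Henkes et al. (2026, Definition 4.1 and Lemma 5.1), written for the class $\mathcal M$. Part (ii) below is a version of their lower bound that holds for arbitrary measurable rules. Part (i) shows that the Bayesian level attains it.

**Proposition 5.1.** *Let $F\in\mathcal M$ with $0<w(F)<\infty$, let $\delta,q>0$, and let $\alpha_n=e^{-\delta n}$.*

*(i) If $\overline w(q)>\delta$, then almost surely under $F$ we have $Q_{\alpha_n}\le nq$ for all large $n$.*

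*(ii) Let $Q_n'$ be data-dependent levels such that $\limsup_nn^{-1}\log\mathbb E_G\,p(Q'_n,G)\le-\delta$ for all $G\in\mathcal M$. If $\overline w(q)<\delta$, then $P_F(Q_n'\le nq)\to0$.*

*In particular, if $\delta<\sup_q\overline w(q)$, then $Q_{\alpha_n}/n\to q_\delta$ in probability.*

PROOF. (i) Fix $\gamma>0$ and put $g(x)=e^{\gamma x}-1$. Let $t^*$ maximize the concave function $\phi(t)=\int\log(1-tg)\,dF$ on $[0,1/g(M)]$. For $0\le t<1/g(M)$, Markov's inequality gives
$$K_\gamma(X_1,\dots,X_n,M)\le\prod_{i=0}^n(1-tg(X_i))^{-1}.$$
Hence, almost surely, $\limsup_nn^{-1}\log K_\gamma(X_1,\dots,X_n,M)\le-\phi(t^*)$.

As in the duality of Honda and Takemura (2010), define
$$dG=(1-t^*g)^{-1}dF+t^*\phi'(t^*)\,d\delta_M,$$
with a one-sided derivative at an endpoint. The first-order conditions at $t^*$ show that $G\in\mathcal M$ and $\int g\,dG\ge0$. Also $H(F|G)\le\phi(t^*)$. Since $G\ne\delta_0$, we have $w(G)\le\gamma$. Thus $\phi(t^*)\ge\overline w(q)-q\gamma$.

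Now choose $\varepsilon>0$ with $\overline w(q)-q\varepsilon>\delta$, and an integer $m$ with $qm\varepsilon>\delta$. Then
$$L(nq)\le\sum_{k=1}^me^{-nq(k-1)\varepsilon}K_{k\varepsilon}(X_1,\dots,X_n,M)+e^{-nqm\varepsilon}.$$
Almost surely, the right side is eventually smaller than $e^{-\delta n}$.

(ii) Choose $G$ and $\varepsilon>0$ with $q\,w(G)+H(F|G)+3\varepsilon<\delta$. Let $A_n=\{Q_n'\le nq\}$. By (2.2),
$$G^n(A_n)\le e^{w(G)(nq+M)}\,\mathbb E_G\,p(Q_n',G)\le e^{-n(H(F|G)+2\varepsilon)}$$
for large $n$. Therefore
$$F^n(A_n)\le e^{-n\varepsilon}+P_F\Big(\frac1n\sum_{i=1}^n\log\frac{dF}{dG}(X_i)>H(F|G)+\varepsilon\Big)\to0.$$

The last assertion follows from (i), (ii) and Theorem 3.1. □

Some restriction on the right tail is unavoidable, for the reason given by Bahadur and Savage (1956). An arbitrarily small mass placed far to the right gives a positive drift to any law with a finite mean. A rule valid for all such laws would therefore be finite with probability at most $\alpha$ under each of them. The upper bound $M$ rules out this perturbation, and the single prior observation at $M$ accounts for the large jumps that the sample has missed.

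## Appendix: Three Standard Results

LOG-CONCAVITY (Ibragimov, 1956). *The convolution of two log-concave densities on $\mathbb R$ is log-concave.*

TWO-POINT DECOMPOSITION (Kallenberg, 2002, Lemma 14.4). *Every probability measure on $\mathbb R$ with mean zero is a mixture of $\delta_0$ and of mean-zero laws supported on two points.*

BERNSTEIN'S INEQUALITY (Vershynin, 2018, Section 2.8). *For each $C>0$ there is $c_0>0$ such that, whenever $n\ge1$ and $|a_0|,\dots,|a_n|\le C$,*
$$P\Big(\Big|\frac1n\sum_{i=0}^na_i(E_i-1)\Big|>r\Big)\le2e^{-c_0n\min(r^2,r)}\qquad(r>0).$$

## References

Asmussen, S. (1987). *Applied Probability and Queues.* Wiley, New York.

Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, **27**, 1115–1122.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, **36**, 272–279.

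Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, **1**, 209–230.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, **14**, 451–467.

Ganesh, A., Green, P., O'Connell, N. and Pitts, S. (1998). Bayesian network management. *Queueing Systems Theory Appl.*, **28**, 267–282.

Ganesh, A. and O'Connell, N. (2000). A large deviation principle for Dirichlet posteriors. *Bernoulli*, **6**, 1021–1034.

Gerrard, R. and Tsanakas, A. (2011). Failure probability under parameter uncertainty. *Risk Analysis*, **31**, 727–744.

Henkes, Y., van Parys, B.P.G. and Zwart, B. (2026). Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. In *Proc. 23rd Conference on Learning Theory*, 67–79.

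Ibragimov, I.A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.*, **1**, 255–260.

Kallenberg, O. (2002). *Foundations of Modern Probability.* 2nd edition. Springer, New York.

Macci, C. and Petrella, L. (2006). Mixtures of conjugate prior distributions and large deviations for level crossing probabilities. *Sankhyā*, **68**, 61–89.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Rubin, D.B. (1981). The Bayesian bootstrap. *Ann. Statist.*, **9**, 130–134.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.

Vlassis, N. and Thomas, P.S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
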